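# Tight Bounds on the Number of Nearly Stationary Iterates of Pattern Search

Claude

*Autonomous unpublished manuscript*

## Abstract

On a continuously differentiable function with compact level sets, pattern search produces infinitely many iterates whose gradient norm is at most a given $\epsilon>0$. We ask how many of the first $N$ iterates have this property, for methods that halve the step size after a failure and multiply it by a bounded power of two after a success. In dimension $n$, this number is at least $\frac1n\log_2N-O(1)$. It is at least $\log_2N-O(1)$ with complete polling, at least of order $N^{1/n}$ with bounded patterns, and at least of order $N$ with both. In the last case, if the gradient is locally Lipschitz, the upper density of these iterates is at least of order $\epsilon^{n-1}$. Examples with $C^\infty$ objective functions match the two logarithmic bounds to leading order and the density bound up to a constant for every $n\ge2$. They match the exponent $1/n$ for every $n\geq 3$. In particular, for $n\ge3$, ordinary coordinate search can converge to a nonstationary point once a set of iterations of density zero is deleted.

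**Key words:** Pattern search algorithms, coordinate search, convergence analysis, nonstationary accumulation points, asymptotic density.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $x_0$ be a point whose level set $L=\{x:f(x)\le f(x_0)\}$ is compact. We study the long run behavior on $f$ of the pattern search methods of Torczon [7], with the positive spanning sets of Lewis and Torczon [5].

A nonsingular matrix $B$ and an integer $w\ge0$ are fixed. At iteration $k$, the method holds an iterate $x_k$, a step size $\Delta_k>0$ and a finite pattern $P_k\subset B\mathbb Z^n$. The pattern contains a *core* $D_k$, which is a positive spanning set taken from a fixed finite family.

A *successful* iteration moves to a point $x_{k+1}=x_k+\Delta_kp$ with $p\in P_k$ and $f(x_{k+1})<f(x_k)$. It sets $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\{1,2,4,\dots,2^w\}$. An iteration may be declared *unsuccessful* only if none of the poll points $x_k+\Delta_kd$, $d\in D_k$, improves on $x_k$. In that case $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. These are the usual step size rules. The other rational factors allowed in [7] are not treated here.

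Torczon [7] proves that
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0, \tag{1}$$
and that the whole sequence of gradients tends to zero under three further conditions.

- **-i-** The vectors of the patterns $P_k$ have a common bound $M$ on their norms.
- **-ii-** The step sizes tend to zero.
- **-iii-** Polling is complete: $f(x_{k+1})\le f(x_k+\Delta_kd)$ for all $k$ and all $d\in D_k$.

Audet [1] shows by an example that the lower limit in (1) is not a limit in general. In that example, however, the failure is rare. Its $\ell$th cycle has $2\ell+7$ iterations, and only one of them is close to the nonstationary accumulation point. Apart from about $\sqrt N$ of the first $N$ iterations, the gradients do tend to zero. This leaves room for a much stronger theorem than (1), stating that most iterates are nearly stationary.

The purpose of this paper is to determine how much of such a theorem is true. For $\epsilon>0$, put
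$$S_\epsilon(N)=\#\{k<N:\|\nabla f(x_k)\|\le\epsilon\},\qquad \bar d(\epsilon)=\limsup_{N\to\infty}\frac{S_\epsilon(N)}N .$$
Equation (1) only says that $S_\epsilon(N)\to\infty$. Table 1 gives the guaranteed growth for each of the eight subsets of Torczon's conditions. Each example consists of one $C^\infty$ function and one run, and is valid for all $0<\epsilon<1$.

| Conditions | Lower bound for every run | Example |
|---|---|---|
| none, or -ii- | $S_\epsilon(N)\ge\frac1n\log_2N-O(1)$ | $S_\epsilon(N)\sim\frac1n\log_2N$, for $n\ge2$ |
| -iii-, with or without -ii- | $S_\epsilon(N)\ge\log_2N-O(1)$ | $S_\epsilon(N)\sim\log_2N$, for $n\ge2$ |
| -i-, with or without -ii- | $S_\epsilon(N)\ge cN^{1/n}$ | $S_\epsilon(N)=N^{1/n+o(1)}$, for $n\ge3$ |
| -i- and -iii- | $S_\epsilon(N)\ge cN$, and $\bar d(\epsilon)\ge c'\epsilon^{n-1}$ if $\nabla f$ is locally Lipschitz | $\bar d(\epsilon)\le80\,\epsilon^{n-1}$, for $n\ge2$ |
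| -i-, -ii- and -iii- | $S_\epsilon(N)=N-O(1)$, by [7] | |

*Table 1: Number of nearly stationary iterates for large $N$. The constants in the lower bounds depend on $f$ and on the run, and all but $c'$ depend on $\epsilon$.*

The bounds of the fourth row also hold if -i- and -iii- are replaced by a condition that Audet's example satisfies.

- **-iv-** Every successful iteration has $\lambda_k\ge2$.

The example of the third row is coordinate search with a fixed polling order. The other three use additional pattern vectors, as does Audet's example. We leave open whether the exponent in the third row is tight when $n=2$.

We know of no earlier estimate of the growth of $S_\epsilon(N)$. Worst case bounds for direct search, such as that of Vicente [9] under sufficient decrease, concern the first nearly stationary iterate. For the subgradient method, Bolte, Pauwels and Ríos-Zertuche [2] single out the accumulation points near which a positive fraction of the time is spent, and show that they are critical. Our examples show that pattern search has no such property when time is counted in iterations.

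Section 2 proves the lower bounds. It relies on Torczon's lattice argument and on the gradient estimate at unsuccessful iterations [3, 4, 7]. Section 3 contains a lemma used in all the examples, which are given in Sections 4 to 6. The idea of cycling along a limiting level set comes from Powell [6] and Audet [1], and long descending paths are a classical source of lower bounds [8].

## 2 Lower bounds on the number of nearly stationary iterates

In this section, we prove the second column of Table 1. For a given $\epsilon$, iteration $k$ is called *good* if $\|\nabla f(x_k)\|\le\epsilon$, and *bad* otherwise. A number is *dyadic* if it equals $2^{-m}\Delta_0$ for an integer $m\ge0$.

By uniform continuity, there is a $\rho(\epsilon)>0$ such that the gradients at two points of $L$ within distance $\rho(\epsilon)$ differ by at most $\epsilon/2$ in norm. The first lemma collects standard facts.

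**Lemma 2.1** *There are positive constants $\bar\Delta$, $C_0$ and $\kappa$ with the following properties.*

*(a) $\Delta_k\le\bar\Delta$ for all $k$.*

*(b) For $0<\eta\le\bar\Delta$, there are at most $C_0\eta^{-n}$ consecutive iterations with $\Delta_k\ge\eta$. In particular, infinitely many iterations are unsuccessful.*

*(c) For every $\epsilon>0$ there is a dyadic $\delta(\epsilon)$ such that every bad iteration with $\Delta_k\le\delta(\epsilon)$ has a poll point of value at most $f(x_k)-\kappa\epsilon\Delta_k$, and is therefore successful.*

*If $\nabla f$ is locally Lipschitz, then $\delta(\epsilon)$ and $\rho(\epsilon)$ can be taken larger than a fixed multiple of $\epsilon$ for $\epsilon\le1$.*

**Proof:** A successful step is $\Delta_k$ times a nonzero vector of $B\mathbb Z^n$, and it joins two points of $L$. This bounds the step sizes at successful iterations, and (a) follows.

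For (b), we may assume that $\eta$ is the smallest step size among the iterations considered. The others are multiples of it, so the iterates lie in a translate of $\eta B\mathbb Z^n$. This translate has $O(\eta^{-n})$ points in $L$. Since the value strictly decreases at each success, the number $s$ of successes is $O(\eta^{-n})$. The number of failures is at most $ws+\log_2(\bar\Delta/\eta)+1$.

There are finitely many cores, so for some $\kappa>0$ and every vector $g$, each core contains a $d$ with $g^Td\le-2\kappa\|g\|$. Statement (c) and the last assertion follow from the mean value theorem and the uniform or Lipschitz continuity of $\nabla f$ on a compact neighborhood of $L$. ■

For dyadic $\eta$, let $U_\eta(N)$ be the number of $k<N$ with $\Delta_k<\eta$. The other indices below $N$ form at most $U_\eta(N)+1$ intervals, and so
$$N\le\bigl(U_\eta(N)+1\bigr)\bigl(1+C_0\eta^{-n}\bigr). \tag{2}$$

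**Proposition 2.2** *For every $\epsilon>0$ there are constants $C$ and $c>0$ such that, for all large $N$:*

*(a) $S_\epsilon(N)\ge\frac1n\log_2N-C$;*

*(b) under -iii-, $S_\epsilon(N)\ge\log_2N-C$;*

*(c) under -i-, $S_\epsilon(N)\ge cN^{1/n}$.*

**Proof:** Write $S=S_\epsilon(N)$, and let $\Delta=\min_{k<N}\Delta_k$. To reach the step size $\Delta$, the method must fail with every dyadic step size between $2\Delta$ and $\delta(\epsilon)$. These failures are good by Lemma 2.1(c). Hence $1/\Delta\le2^S/\delta(\epsilon)$.

Lemma 2.1(b) now gives $N\le C_0\Delta^{-n}=O(2^{nS})$, which is (a).

Under -iii-, each bad iteration $k<N$ with $\Delta_k\le\delta(\epsilon)$ lowers $f$ by at least $\kappa\epsilon\Delta$. There are thus $O(1/\Delta)=O(2^S)$ of them, and $U_{\delta(\epsilon)}(N)\le S+O(2^S)$. Inequality (2) gives $N=O(2^S)$, which is (b).

For (c), put $\eta=\delta(\epsilon/2)$. Cut the first $N$ iterations into pieces, with a cut after each failure that has $\Delta_k\le\eta$. A failure that does not end its piece has step size at least $2\eta$. Therefore
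$$\Delta_l\ge\min(\Delta_k,\eta)\quad\text{whenever }k\le l\text{ belong to the same piece.} \tag{3}$$
In particular, the first piece has length at most $C_0\eta^{-n}$.

Any other piece starts at a point where the gradient norm is at most $\epsilon/2$. Let $g\ge1$ be its number of good iterations. We claim that its length is $O(g^n)$. This is clear if it has no bad iteration. Otherwise, let $l$ be the first bad one. By (3) and Lemma 2.1(b), the length is at most
$$g+C_0\min(\Delta_l,\eta)^{-n}.$$
If $\Delta_l\ge\eta$, the claim follows. If $\Delta_l<\eta$, then (3) shows that all earlier step sizes of the piece are at most $\Delta_l$. At most $g$ steps lead from the start of the piece to $x_l$, and these two points are more than $\rho(\epsilon)$ apart. Thus $gM\Delta_l>\rho(\epsilon)$, and the claim follows again.

The numbers $g$ sum to at most $S$, so their $n$th powers sum to at most $S^n$. Hence $N=O(1+S^n)$. ■

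We now turn to the cases where the good iterations have positive density.

**Proposition 2.3** *Suppose that -i- and -iii- hold, or that -iv- holds. Then $\liminf_N S_\epsilon(N)/N>0$ for every $\epsilon>0$. If in addition $\nabla f$ is locally Lipschitz, there is a $c'>0$ such that $\bar d(\epsilon)\ge c'\epsilon^{n-1}$ for all $0<\epsilon\le1$.*

**Proof:** We first find a dyadic $\eta=\eta(\epsilon)$ such that
$$U_\eta(N)\le2S_\epsilon(N)+O(1). \tag{4}$$

Under -iv-, take $\eta=\delta(\epsilon)$ and consider the integer $\max\{0,\log_2(\eta/\Delta_k)\}$, which is initially zero. It increases only at failures with $\Delta_k\le\eta$. These are good, and the increase is one. It decreases by at least one at each bad iteration with $\Delta_k<\eta$. The number of such bad iterations is therefore at most $S_\epsilon(N)$, which gives (4).

Under -i- and -iii-, we adapt the argument of [7]. Let $\eta$ be the largest dyadic number with $\eta\le\delta(\epsilon/2)$ and $M\eta\le\rho(\epsilon)/2$. Suppose that $k$ is bad and $\Delta_k<\eta$, and let $k_0$ be the last failure before $k$. All step sizes from $k_0$ to $k$ are at most $\eta$, so $\|\nabla f(x_{k_0})\|\le\epsilon/2$.

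Let $l\ge k_0$ be the last index before $k$ with gradient norm at most $\epsilon/2$. Then $\|x_k-x_l\|>\rho(\epsilon)$ and $\|x_{l+1}-x_l\|\le\rho(\epsilon)/2$, whence $M\sum_{l<i<k}\Delta_i>\rho(\epsilon)/2$. Lemma 2.1(c) and -iii- give
$$f(x_{k_0})-f(x_k)\ge\frac{\kappa\epsilon\rho(\epsilon)}{4M}.$$
Since $k_0$ tends to infinity with $k$, and the values $f(x_k)$ converge, this happens for only finitely many $k$. Again (4) holds.

The first assertion follows from (2) and (4).

Now let $\nabla f$ be locally Lipschitz, so that $\eta(\epsilon)$ exceeds a fixed multiple of $\epsilon$. If $\bar d$ is identically one, there is nothing to prove. Otherwise, fix $\epsilon_0$ with $\bar d(\epsilon_0)<1$, and call an iterate *steep* if its gradient norm exceeds $\epsilon_0$. For some $\gamma>0$ and all large $N$, at least $\gamma N$ of the first $N$ iterates are steep.

There are $\mu,r>0$ such that each steep iterate $x_k$ can be assigned a column $b$ of $B$ with
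$$|\nabla f(x_k+tb)^Tb|\ge\mu\quad\text{for } |t|\le r.$$
Consider an interval of iterations on which $\Delta_k\ge\eta$. Its iterates lie in a translate of $\eta B\mathbb Z^n$. If one of them is steep, and another has the form $x_k+tb$ with $0<|t|\le r$, then their values differ by at least $\mu\eta$. This is impossible when the interval starts late enough.

In such an interval, each line parallel to $b$ therefore contains a bounded number of distinct steep points assigned to $b$. Only $O(\eta^{1-n})$ lattice lines parallel to a column of $B$ meet $L$. Moreover, each steep point is the iterate a bounded number of times, because a failure there requires $\delta(\epsilon_0)<\Delta_k\le\bar\Delta$. The interval thus contains at most $C_1\eta^{1-n}$ steep iterations, with $C_1$ independent of $\eta$.

Counting as in (2), we get
$$\gamma N\le\bigl(U_\eta(N)+1\bigr)\bigl(1+C_1\eta^{1-n}\bigr)+O(1)$$
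as $N\to\infty$. Together with (4), this gives $\bar d(\epsilon)\ge\gamma/(2+2C_1\eta(\epsilon)^{1-n})\ge c'\epsilon^{n-1}$. ■

## 3 Breaking ties

Each example is first described on a simple function $F$, for which many of the comparisons made by the method are ties. The next lemma settles the ties in the desired way. In its applications, $y_0,y_1,\dots$ are the successive distinct iterates, and $R_i$ contains the trial points that must not improve on $y_i$.

**Lemma 3.1** *Let $F\in C^\infty(\mathbb R^n)$, let $y_0,y_1,\dots$ be distinct points with $F(y_{i+1})\le F(y_i)$, and let $R_0,R_1,\dots$ be finite sets with $F(p)\ge F(y_i)$ for $p\in R_i$. Call $p\in R_i$ tied with $y_i$ if $F(p)=F(y_i)$. Suppose that:*

- *all these points lie in a bounded set;*
- *no point tied with $y_i$ is one of $y_{i+1},y_{i+2},\dots$;*
- *every point of the set $Q$, formed by the $y_i$ and the tied points, is isolated in $Q$.*

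*Then there is a function $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, such that for all $i$*
$$f(y_{i+1})<f(y_i),\qquad f(p)\ge f(y_i)\ \text{ for } p\in R_i,\qquad \nabla f(y_i)=\nabla F(y_i).$$

**Proof:** List the points tied with $y_0$, then $y_0$, then the points tied with $y_1$, then $y_1$, and so on, omitting repetitions. This enumerates $Q$ as $q_1,q_2,\dots$. By the second assumption, the $y_i$ appear in their own order, and each point tied with $y_i$ appears no later than $y_i$.

Let $\psi_l\ge0$ be a smooth function equal to one near $q_l$. Take it supported in the ball centered at $q_l$ whose radius is a third of the distance from $q_l$ to the rest of $Q$. These balls are disjoint.

Choose numbers $c_1>c_2>\dots>0$ with $c_l\|\psi_l\|_{C^l}\le2^{-l}$. When $q_l=y_i$, require also that $c_l\le F(p)-F(y_i)$ for every $p\in R_i$ that is not tied with $y_i$.

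The function $\phi=\sum_lc_l\psi_l$ is smooth and nonnegative, and it equals $c_l$ near $q_l$. Hence $F+\phi$ has the three displayed properties. Finally, put $f=\chi\,(F+\phi)+(1-\chi)\|x\|^2$, where $\chi$ is a smooth compactly supported function equal to one on a large ball. ■

Such a function has compact level sets and a Lipschitz gradient. In all the examples, $B$ is the identity and the core is $\{\pm e_1,\dots,\pm e_n\}$.

## 4 Coordinate search with almost all iterates nonstationary

In this section, $n\ge3$ and the method is coordinate search. It polls in the order
$$e_1,\ -e_1,\ e_2,\ -e_2,\ \dots,\ e_n,\ -e_n,$$
accepts the first improvement, and never increases the step size. Conditions -i- and -ii- hold.

Denote by $u$, $v$ and $z$ the first, second and last coordinates of a point. We call $z$ its *height*. For $j\ge3$, put
$$v_j=2^{-j},\qquad z_j=2^{-j^2},\qquad h_j=2^{-j^3}.$$
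Then $h_j\le v_{j+1}/8$ and $h_j\le z_{j+1}/4$. The numbers $v_j,v_{j+1},z_j,z_{j+1}$ are all multiples of $h_j$.

Let $a$ be a smooth function equal to zero on $(-\infty,\frac14]$ and to one on $[\frac12,\infty)$. Let $\beta$ be a smooth function supported in $(\frac34,\frac32)$ and equal to one on $[\frac78,\frac98]$. Define
$$F(x)=a(u)\,z+\bigl(1-a(u)\bigr)\sum_{j\ge3}z_j\,\beta(v/v_j).$$
The terms of the series have disjoint supports. Since $\sum_jz_jv_j^{-m}<\infty$ for every $m$, the function $F$ is smooth. We only use the following two properties:
$$F=z\quad\text{if } u\ge\tfrac12, \tag{5}$$
$$F=z_j\quad\text{if } |v-v_j|\le v_j/8\ \text{ and either } u\le\tfrac14\text{ or } z=z_j. \tag{6}$$
Property (6) allows the iterates to travel at constant value between a flat region, where the step size is reduced, and a region where the gradient is $e_n$.

Cycle $j$ starts at $s_j=v_je_2+z_je_n$ with step size $h_j$. The initial data are $x_0=s_3$ and $\Delta_0=h_3$. The cycle has four stages.

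1. Take one step along $e_2$, then steps along $e_1$ until $u=1$, then one step along $-e_n$. Call the point reached $c_j$.
2. Starting from the corner $c_j$, visit all the points of $h_j\mathbb Z^n$ in the box
$$X_j=c_j+[0,v_j]^{n-1}\times[\,z_{j+1}-z_j+2h_j,\ 0\,].$$
Use the serpentine order: a box of dimension $i$ is traversed through its successive slices orthogonal to axis $i$, each slice in the order opposite to that of the preceding one.
3. Take one step along $-e_n$, down to height $z_{j+1}$. Then decrease coordinates $n-1,\dots,2,1$, in this order, until $s_{j+1}$ is reached.
4. At $s_{j+1}$, fail with the step sizes $h_j,h_j/2,\dots,2h_{j+1}$.

**Proposition 4.1** *For every $n\ge3$, there is a $C^\infty$ function $f$ with compact level sets on which coordinate search generates these cycles. There is a set $E$ of iterations, with at most $N^{1/n+o(1)}$ elements below $N$, such that $\nabla f(x_k)=e_n$ for $k\notin E$, and $x_k\to e_1$ as $k\to\infty$ outside $E$.*

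**Proof:** We apply Lemma 3.1. The set $R_i$ consists of the poll points rejected at $y_i$. These are all the poll points of the failures at $y_i$, and the poll points that precede the accepted one at its success.

The heights of the iterates never increase, and (5) and (6) show that $F=z$ at every iterate. The iterates are distinct. Indeed, the only possible repetition is between stage 3 of cycle $j$ and stage 1 of cycle $j+1$. After leaving $s_{j+1}$, the latter has $v=v_{j+1}+h_{j+1}$, which is not a multiple of $h_j$.

Next we examine the values at rejected points. The direction $-e_n$ comes last, so it is never rejected at a success. At an iterate with $u\ge1$, property (5) shows that the rejected points of the same height are tied, and that the one above has a larger value. At a success with $u<1$, only the directions $\pm e_1$ can be rejected, and they give tied points by (6). In stage 4, all poll points are tied, again by (6).

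We now check that no tied point is a later iterate.

- The heights strictly between $z_{j+1}$ and $z_j$ are visited only in $X_j$. When the serpentine path moves along axis $i$, its neighbors along the lower axes, and its backward neighbor along axis $i$, have already been visited or lie outside $X_j$. These include all the rejected points.
- At height $z_{j+1}$, the iterates first follow the path of stage 3. This path is monotone in each coordinate, so nonconsecutive points of it are never neighbors. The iterates then follow a segment on which $v=v_{j+1}+h_{j+1}$. This segment misses $2h_{j+1}\mathbb Z^n$, which contains every point rejected in stages 3 and 4.
- The points $s_j\pm h_je_1$, rejected at the start of stage 1, are not on the segment of that stage. Nothing is rejected along the segment before its last point, from which the iterates leave that height for good.
- The remaining tied points are the points $s_{j+1}\pm\Delta e_n$ of stage 4. No later iterate has both $u=0$ and $v=v_{j+1}$.

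Finally, cycle $j$ involves finitely many points, with heights in $[z_{j+1}/2,2z_j]$. The points are bounded and can accumulate only at height zero, so each of them is isolated. Lemma 3.1 provides $f$, and by induction coordinate search on $f$ follows the cycles.

Let $E$ be the set of iterations whose iterate lies in none of the boxes. The boxes shrink to $e_1$, and the gradient at their iterates is $e_n$ by (5). Cycle $j$ has $O(2^{j^3})$ iterations in $E$, whereas $X_j$ contains $2^{nj^3-O(j^2)}$ iterates. If iteration $N$ belongs to cycle $j$, then $E$ has $O(2^{j^3})$ elements below $N$. Cycle $j-1$ is complete by then, so $N\ge2^{nj^3-O(j^2)}$. The bound on $E$ follows. ■

With Proposition 2.2(c), this gives $S_\epsilon(N)=N^{1/n+o(1)}$ for all $0<\epsilon<1$.

## 5 Logarithmically many nearly stationary iterates

In the previous example, most of the good iterations are spent traveling to and from the flat region. When -i- is dropped, each of these trips takes a single iteration.

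Let $n\ge2$, and keep the function $F$ and the sequences of Section 4. When $n=2$, the coordinates $v$ and $z$ coincide. Put $t_j=v_je_2$, and define
$$Y_j=h_j\mathbb Z^n\cap\bigl(e_1+[0,v_j]^{n-1}\times(z_{j+1},z_j]\bigr),$$
$$Y_j'=\{e_1+ze_n:\ z\in h_j\mathbb Z,\ z_{j+1}+2h_j\le z\le z_j\}.$$

In the first run, cycle $j\ge 3$ starts at $t_j$ with step size $h_j$. It visits the points of $Y_j$ in order of nonincreasing height, and then moves to $t_{j+1}$. There it fails with the step sizes $h_j,\dots,2h_{j+1}$. At each success, the required integer vector is added to the pattern and tried first, and $\lambda_k=1$.

The second run is the same with $Y_j'$ in place of $Y_j$, except that all poll points are evaluated at every iteration. Both runs satisfy -ii-.

**Proposition 5.1** *For every $n\ge2$, each of the two runs is a pattern search run on a $C^\infty$ function with compact level sets, and the second satisfies -iii-. Outside a set $E$ of iterations, $\nabla f(x_k)=e_n$ and $x_k\to e_1$. The number of elements of $E$ below $N$ is at most $(1+o(1))\frac1n\log_2N$ in the first run, and at most $(1+o(1))\log_2N$ in the second.*

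**Proof:** By (5) and (6), $F$ is nonincreasing along both runs. In Lemma 3.1, attach to $t_j$ all its poll points, for all the step sizes used there. They are tied by (6), and none of them is an iterate. Nothing else is needed for the first run.

In the second run, if $y_i\in Y_j'$, put in $R_{i+1}$ the poll points of $y_i$ other than $y_{i+1}$. By (5), the value of $F$ at each of them is strictly larger than $F(y_{i+1})$. This includes the last point of $Y_j'$, whose poll points have values at least $z_{j+1}+h_j$. The conclusion of Lemma 3.1 will thus give -iii-.

The iterates and tied points accumulate only at $0$ and at $e_1$, and neither is one of them. Hence the lemma applies to both runs.

Let $E$ be the set of iterations spent at the points $t_j$. Up to the end of cycle $j$, it has $j^3+O(j^2)$ elements. On the other hand, $|Y_{j-1}|=2^{nj^3-O(j^2)}$ and $|Y_{j-1}'|=2^{j^3-O(j^2)}$. The bounds follow as in Proposition 4.1. ■

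The leading constants in Proposition 2.2(a) and (b) are therefore exact.

## 6 Smallest density under complete polling

The last example satisfies -i-, -iii- and -iv- at the same time. It shows that the order $\epsilon^{n-1}$ in Proposition 2.3 is attained.

Let $n\ge2$ and $\nu=n-1$. Denote by $u$ the first coordinate of $x$, and by $\sigma$ the sum of its coordinates. Consider the quadratic function
$$F(x)=u\sigma+28\sigma^2 .$$
All iterates lie in the hyperplane $\sigma=0$, where $F=0$ and $\|\nabla F\|=\sqrt n\,|u|$. For $x$ in this hyperplane,
$$F(x\pm\Delta e_i)\ge\Delta(28\Delta-|u|)>0\quad\text{if } |u|<28\Delta. \tag{7}$$
We identify the hyperplane with $\mathbb R^\nu$ through the first $\nu$ coordinates, and write $e$ for the first unit vector of $\mathbb R^\nu$.

The run uses each visit to a small step size to reach as many new translates of the coarser meshes as possible. The order of the visits is that of counting with reversed digits, as in the van der Corput sequence, and is best described by a tree.

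A *node of level* $s\ge0$ is a pair $(s,\xi)$ with $\xi\in[0,2^{-s})^\nu$. Nodes of level zero are *leaves*. For $s\ge1$, the children of $(s,\xi)$ are the nodes
$$(s-1,\xi'),\qquad \xi'\in\xi+2^{-s}\{0,1\}^\nu,$$
with one exception. When $s=j^2$ for an integer $j\ge3$, we discard the children for which
$$|\xi'_1-2^{-j^2}|<2^{-j^2-j}. \tag{8}$$
At least one child always remains. The discarded children leave gaps that will keep the iterates isolated.

The *tour* of the node $(s,\xi)$ visits its entry point $4\cdot2^{-s}e+\xi$, then performs the tours of its children in any order, and ends at its exit point $6\cdot2^{-s}e+\xi$. These two points are said to have level $s$, and so is the point $g_s=-2^{-s}e$.

For $j\ge3$, cycle $j$ visits $g_{j^2}$, performs the tour of the node $(j^2-1,\,2^{-j^2}e)$, and then visits $g_{j^2+1},\dots,g_{(j+1)^2-1}$. The run consists of cycles $3,4,\dots$, with $\Delta_0=2^{-11}$.

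At a point of level $s$, the method fails until the step size equals $2^{-s-2}$. It then moves to the next point, using one vector added to the core, and doubles the step size.

**Proposition 6.1** *For every $n\ge2$, this is a pattern search run on a $C^\infty$ function with compact level sets. It satisfies -i-, -iii- and -iv-, and $\bar d(\epsilon)\le80\,\epsilon^{n-1}$ for all $0<\epsilon\le1$.*

**Proof:** We first check the steps. A point of level $s$ has $|u|\ge2^{-s}$, and its $\nu$ coordinates are smaller than $7\cdot2^{-s}$ in absolute value. The point that follows it has a level $s'$ with $s-1\le s'\le s+2$, and their difference belongs to $2^{-s-2}\mathbb Z^\nu$. Both facts are immediate for each kind of move: to a first child, to a sibling, back to a parent, within a leaf, and to or from a point $g_s$.

The added pattern vector is therefore an integer vector whose first $\nu$ entries are at most $84$ in absolute value. Thus -i- holds. After the move, the step size is $2^{-s-1}$, and $s'-s+1\in\{0,1,2,3\}$ failures bring it to $2^{-s'-2}$. Each point is consequently the iterate at most four times.

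Every step size used at a point of level $s$ is at least $2^{-s-2}$. By (7), all poll points have positive values of $F$.

We now show that the points of the run are distinct and isolated. This is clear for the points $g_s$, which are the only ones with $u<0$. Entry and exit points of level $s$ have $u$ in $2^{-s}[4,5]$ and $2^{-s}[6,7]$ respectively. These intervals are pairwise disjoint and accumulate only at zero. It suffices therefore to compare nodes of the same level.

Within one cycle, such nodes are finite in number and have different vectors $\xi$. Let $(s,\xi)$ belong to cycle $j$, and let $(s,\xi')$ belong to a later cycle. Modulo $2^{1-j^2}$, the number $\xi_1$ equals $2^{-j^2}$. The residue of $\xi_1'$ is the first coordinate of its ancestor of level $j^2-1$ (the node itself if $s=j^2-1$), and this ancestor was not discarded by (8). Hence $|\xi_1-\xi_1'|\ge2^{-j^2-j}$, as required.

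Apply Lemma 3.1, with $R_i$ the set of all poll points of $y_i$. There are no tied points. The resulting function makes the run valid and gives -iii-.

It remains to count. We claim that every node $(s,\xi)$ has at least $2^{\nu s}/5$ leaves below it. Without discarding, these leaves would be the $2^{\nu s}$ points of $\xi+2^{-s}\{0,\dots,2^s-1\}^\nu$. For $j\ge3$ with $j^2\le s$, their first coordinates modulo $2^{1-j^2}$ take $2^{s-j^2+1}$ values equally often, and these values are spaced by $2^{-s}$. Rule (8) removes at most $2^{s-j^2-j+1}+1$ of them. The total fraction of leaves removed is at most
$$\sum_{j\ge3,\ j^2\le s}\bigl(2^{-j}+2^{j^2-s-1}\bigr)\le\frac14+\frac12\cdot\frac1{1-2^{-7}}<\frac45,$$
which proves the claim.

The tours of the nodes of level $t$ do not overlap in time. By the claim, at most $5N2^{-\nu t}+1$ of them begin during the first $N$ iterations. If iteration $N$ is in cycle $j\ge4$, the claim also gives $N\ge2^{\nu((j-1)^2-1)}/5$. The largest level $m$ reached so far is less than $(j+1)^2$, and so $m=O(\log N)$.

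Among the first $N$ iterations, the number spent at points of level at least $s$ is therefore at most
$$4\sum_{t=s}^{m}\Bigl(2\bigl(5N2^{-\nu t}+1\bigr)+1\Bigr)\le80\,N\,2^{-\nu s}+O(\log N).$$
The gradient norm at a point of level $t$ is at least $2^{-t}$. Good iterations thus have level at least $s=\lceil\log_2(1/\epsilon)\rceil$, and $\bar d(\epsilon)\le80\,\epsilon^{\nu}$. ■

These results can be read in terms of the empirical distribution of the first $N$ iterates. Under -i- and -iii-, or under -iv-, Proposition 2.3 shows that every weak limit of these distributions has a stationary point in its support. By Proposition 6.1, every such limit may nevertheless give mass zero to the set of stationary points. For coordinate search with a fixed polling order in dimension $n\ge3$, Proposition 4.1 shows that the distributions may converge to the unit mass at a point whose gradient norm is one.
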